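# Domain Intersection under Inexact Matching: The Exact Threshold for Disentanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

Benaim, Khaitov, Galanti and Wolf gave a theorem on separating the content shared by two unpaired domains from the part specific to each. It requires the common codes of the two domains to have exactly the same distribution. We show that its central conclusion is false as stated, prove a stronger conclusion for generic distributions, and determine how much mismatch can be tolerated. For a fixed content distribution and $n$ styles in total, the threshold is $e^{-(R^*+o(1))n}$, with an explicit formula for $R^*$. Below the threshold, every admissible common encoder is one and the same function of the content in both domains, and a guarantee for guided translation follows. No intersection assumption is needed. Above the threshold, we compute the exact limiting amount of content that an admissible encoder can lose.

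## 1 Introduction

A learner that translates between two domains without supervision sees samples from each, but never a matched pair. A common approach splits every image into a content code and a style code, and trains a discriminator to detect the domain from the content code. If the discriminator fails, the content code is presumed to be free of style.

Benaim et al. [1] support this presumption with an information-theoretic theorem for discrete domains. Their theorem concerns a discriminator that fails completely. It gives no guarantee for one that does slightly better than chance, and it does not address whether the translated image is correct.

We settle both questions for generic distributions on finite alphabets, without adding a loss. Every common encoder breaks into blocks, in each of which $j$ contents share $k$ code values. We show that the number $j\ln k/(k-1)$ governs how accurately such a block can imitate a perfect match. This yields the threshold for disentanglement and the worst-case loss beyond it. The tolerated mismatch is exponentially small, and our converse shows that this is a property of the objective itself.

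### 1.1 Previous Work

The closest result is Thm. 2 of [1], which follows the one-sided analysis of Press et al. [2]. We recall it in Sec. 4. Our counterexample exploits samples of equal probability, a source of ambiguity noted by Galanti et al. [3].

Later work mostly treats continuous variables. Kong et al. [4] and Xie et al. [5] use componentwise independence and many domains. Shrestha and Fu [6] allow two domains. They assume *domain variability*: roughly, every event not determined by the content has different probabilities in some two domains. Timilsina et al. [7] retain this assumption and replace independence by an orthogonality condition, which may hold approximately. The theorems of [6, 7] impose distribution matching exactly. Our finite setting does not contain theirs, but in it we prove variability, measure it, and allow inexact matching. Painsky et al. [8] study independent codes for a single finite domain. We place no independence constraint on the codes.

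Our use of first and second moments comes from random number partitioning [9, 10]. The factor $\ln k/(k-1)$ appears in the analysis of $k$-way partitioning of independent numbers by Bauke et al. [11]. Here the probabilities are products of a content mass and a style mass, so the matching equations can be dependent. Lem. 2 controls these dependencies, and is related in spirit to work on locally linearly dependent operators [13]. Lem. 3 uses a known combination of submodularity and symmetry, found for example in [12].

## 2 Problem Setup

We use the model of [1] with finite alphabets of sizes $K,M,N\ge2$, and put $n=M+N$. A content $c\in[K]$ has law $p$. The styles $s\in[M]$ of $A$ and $t\in[N]$ of $B$ have laws $\alpha$ and $\beta$ and are independent of the content. All masses are positive. The images are
$$a=g(c,s,0),\qquad b=g(c,0,t),$$
where $g$ is an arbitrary injection. The maps $e^c,e^s_A,e^s_B$ return $c,s,t$. In the running example of [1], these are a person, a pair of glasses and a smile.

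A *model* consists of a common encoder $E^c$, separate encoders $E^s_A,E^s_B$ and a decoder $G$. These are arbitrary functions with arbitrary code alphabets. The aim is that, for independent $a$ and $b$,
$$G(E^c(a),0,E^s_B(b))=g(e^c(a),0,e^s_B(b)),\tag{1}$$
and likewise in the other direction.

We call $p$ *generic* if it avoids a finite union of algebraic hypersurfaces, specified in App. B.2. Generic laws form an open set of full measure.

The style laws are *$D$-smooth* if each is obtained by normalizing a vector of nonnegative weights, where all $n$ weights are independent and have densities at most $De^{-x}$. There are two main examples.

- Standard exponential weights give $D=1$. Then $(\alpha,\beta)$ is uniformly distributed on the product of the two simplices.
- Start from any two style laws and add independent noise, uniform on $[0,\eta/n]$, to each mass, where $0<\eta\le1$. This gives $D=e^2n/\eta$ and moves each law by at most $\eta$ in total variation.

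Logarithms are natural. For nonempty $J\subseteq[K]$, $p(J)$ is the mass of $J$ and $p_J$ is $p$ conditioned on $J$.

## 3 Method

We analyze the population versions of the losses of [1].

### 3.1 Zero Loss

This loss asks each separate encoder to vanish on the other domain. Our positive results do not use it. In our constructions, each separate encoder is zero on the other domain and nonzero on its own, so one decoder serves both domains.

### 3.2 Adversarial Loss

The *mismatch* of $E^c$ is the total variation distance between the laws of $E^c(a)$ and $E^c(b)$. At mismatch $\delta$, the best discriminator has accuracy $(1+\delta)/2$.

### 3.3 Reconstruction Loss

Reconstruction is *perfect* if $G$ recovers every image from its codes. A constant $E^c$ permits this, so [1] also imposes the budget
$$H(E^s_A(a))\le H(\alpha)+\epsilon,\tag{2}$$
where $\epsilon\ge0$. To identify the content, we need only the *conditional budget*
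$$H(a\mid E^c(a))\le H(\alpha)+\epsilon .\tag{3}$$
We have $H(a\mid E^c(a))\le H(E^s_A(a))+H(a\mid E^c(a),E^s_A(a))$. Thus (2) and perfect reconstruction imply (3), and imperfect reconstruction only adds its residual entropy to $\epsilon$. Since $H(a)=H(p)+H(\alpha)$, (3) is equivalent to $H(E^c(a))\ge H(p)-\epsilon$.

## 4 Theoretical Analysis

This section describes the results informally. App. A has the formal statements, and Apps. B and C have the proofs.

In [1], the true representation is called an *intersection* if no invertible representation with mismatch zero has a common code of entropy above $H(p)$. The theorem of [1] assumes an intersection, perfect reconstruction, mismatch zero and (2). It asserts that

1. $I(E^c(a);E^s_A(a))\le\epsilon$;
2. $E^c(a)$ is a function of $e^c(a)$;
3. $H(E^c(a))\ge H(p)-\epsilon$.

**Proposition 1.** *Under these assumptions, with $\epsilon=0$, the code $E^c(a)$ can be a fair bit independent of $e^c(a)$.*

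*Proof.* Let $p=\alpha=(\frac12,\frac12)$ and $\beta=(\frac13,\frac23)$. At mismatch zero, each code probability is a multiple of both $\frac14$ and $\frac16$, hence of $\frac12$. The code has entropy at most $\ln2$, so the representation is an intersection. Now take $(E^c,E^s_A)=(s,c)$ on $A$ and $(E^c,E^s_B)=(c,t)$ on $B$. ∎

The proof in [1] applies the intersection property to the pair $(e^c,E^c)$. That step requires the joint law of the pair to agree across domains, but only its marginals are known to agree.

**Definition 1 (Blocks).** Join a content $c$ to a code value $u$ if some image of either domain has content $c$ and common code $u$. A *block* $(J,k)$ of $E^c$ is a connected component of this bipartite graph, with content set $J$ and $k$ code values. Its *rate* and *deficit* are
$$\varrho(|J|,k)=\frac{|J|\ln k}{k-1},\qquad d(J,k)=p(J)\big(H(p_J)-\ln k\big),$$
with $\varrho(j,1)=\infty$.

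All blocks have $k=1$ exactly when $E^c=\phi\circ e^c$ on both domains for a single function $\phi$. Define
$$R^*(\epsilon)=\max\big\{\varrho(|J|,k):\ \emptyset\ne J\subseteq[K],\ k\ge2,\ d(J,k)\le\epsilon\big\}.\tag{4}$$
The rate decreases in $k$, and $d([K],K)\le0$. Therefore
$$R_K:=\frac{K\ln K}{K-1}\ \le\ R^*(\epsilon)\ \le\ K\ln2 .$$

**Theorem 1 (Informal).** *Fix a generic content law, and consider encoders that satisfy (3) and have mismatch at most $e^{-Rn}$. For most style laws, the following holds. If $R>R^*(\epsilon)$, every such encoder is a single function of the content in both domains. If $R<R^*(\epsilon)$, some such encoder depends on the style. If $R<R_K$, some such encoder is asymptotically independent of the content.*

The assumptions differ from those of [1] in three ways. Genericity replaces the intersection assumption, which becomes a consequence. The budget is weaker. The match may be inexact.

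The conclusion is also stronger. It ties the two domains to the same function $\phi$, which is what translation needs. With the reconstruction and budget assumptions of [1], we recover all three assertions above and bound the probability that (1) fails.

## 5 Examples

### 5.1 Nearly uniform content

If $p$ is close to uniform and $\epsilon$ is small, then $d(J,k)\le\epsilon$ forces $k\ge|J|$. Since $j\ln j/(j-1)$ increases with $j$, we get $R^*=R_K$. For $K=4$, fixed $\epsilon$, and generic $p$ close enough to uniform, (4) gives:

| Budget | Maximizer $(\lvert J\rvert,k)$ | Threshold, up to $e^{o(n)}$ |
|---|---|---|
| $0\le\epsilon<\ln\frac43$ | $(4,4)$ | $4^{-4n/3}$ |
| $\ln\frac43<\epsilon<\ln2$ | $(4,3)$ | $9^{-n}$ |
| $\epsilon>\ln2$ | $(4,2)$ | $16^{-n}$ |

In each row $J=[K]$, so by Thm. 3 the threshold is also exact for the original budget (2).

### 5.2 Ablation of the assumptions

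Without a budget, the exponent is $K\ln2$.

Some condition on $p$ is necessary. If $p_1=p_2$, exchange the codes of these two contents for one style of $A$. This preserves all losses and budgets, whatever the style laws.

Some condition on the styles is also necessary. If $\alpha=\beta$, the common encoder can output both content and style with mismatch zero.

## 6 Conclusions

For generic finite domains, the losses of [1] do identify the shared content, and (4) gives the accuracy to which the adversarial loss must be minimized.

The positive result holds for all alphabet sizes, with a constant that depends on $p$. The converse concerns fixed $p$, growing style alphabets and unrestricted encoders. It matches the positive result under (3), apart from finitely many values of $\epsilon$. Under (2), we prove that it matches when $J=[K]$ attains (4). The exact exponent under (2) in the remaining cases is left open.

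## References

[1] S. Benaim, M. Khaitov, T. Galanti, L. Wolf. Domain intersection and domain difference. ICCV, 2019.

[2] O. Press, T. Galanti, S. Benaim, L. Wolf. Emerging disentanglement in auto-encoder based unsupervised image content transfer. ICLR, 2019.

[3] T. Galanti, S. Benaim, L. Wolf. Risk bounds for unsupervised cross-domain mapping with IPMs. arXiv:1807.08501.

[4] L. Kong et al. Partial disentanglement for domain adaptation. ICML, 2022.

[5] S. Xie, L. Kong, M. Gong, K. Zhang. Multi-domain image generation and translation with identifiability guarantees. ICLR, 2023.

[6] S. Shrestha, X. Fu. Content-style learning from unaligned domains: identifiability under unknown latent dimensions. ICLR, 2025.

[7] S. Timilsina, H.-S. Nguyen, S. Shrestha, X. Fu. Content-style identification via differential independence. arXiv:2605.17827.

[8] A. Painsky, S. Rosset, M. Feder. Generalized independent component analysis over finite alphabets. arXiv:1508.04934.

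[9] N. Karmarkar, R. Karp, G. Lueker, A. Odlyzko. Probabilistic analysis of optimum partitioning. J. Appl. Probab., 1986.

[10] C. Borgs, J. Chayes, B. Pittel. Phase transition and finite-size scaling for the integer partitioning problem. Random Struct. Algorithms, 2001.

[11] H. Bauke, S. Mertens, A. Engel. Phase transition in multiprocessor scheduling. Phys. Rev. Lett., 2003.

[12] M. Aka, E. Breuillard, L. Rosenzweig, N. de Saxcé. Diophantine approximation on matrices and Lie groups. Geom. Funct. Anal., 2018.

[13] M. Brešar, P. Šemrl. On locally linearly dependent operators and derivations. Trans. Amer. Math. Soc., 1999.

[14] A. Prékopa. On logarithmic concave measures and functions. Acta Sci. Math., 1973.

[15] M. Cule, R. Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. Electron. J. Stat., 2010.

[16] W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc., 1963.

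[17] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab., 1990.

## A Theoretical Analysis

The *uniform limit* means that $p$ is fixed, $(\alpha,\beta)$ is uniformly distributed, $n\to\infty$ and $\min(M,N)/\ln n\to\infty$. "With high probability" refers to the draw of $(\alpha,\beta)$ in this limit. Encoders may depend on that draw.

**Theorem 2 (Blocks).** *Let $p$ be generic.*

*(a) There is a constant $C_p$ with the following property. Let the style laws be $D$-smooth, $R_0\ge R_K$ and $\delta\ge0$. With probability at least $1-C_pD^4n\delta e^{R_0n}$, every block of every encoder with mismatch at most $\delta$ has rate greater than $R_0$.*

*(b) Fix $R>0$, a partition $J_1,\dots,J_m$ of $[K]$, and integers $k_i\ge1$ with $\varrho(|J_i|,k_i)>R$. In the uniform limit, with high probability, some encoder with mismatch at most $e^{-Rn}$ has exactly the blocks $(J_i,k_i)$. In both domains, its law given any content is within $o(1)$ of uniform on the code values of that content's block.*

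*If $m=1$, this encoder extends to a model with perfect reconstruction and*
$$H(E^s_A(a))\le H(\alpha)+d([K],k_1)+o(1),$$
*and likewise for $B$.*

Take $\delta=0$ and $R_0=K\ln2$ in (a). Almost surely, every exactly matched encoder is a function of the content. In particular, the true representation is an intersection.

**Theorem 3 (Threshold).** *Let $p$ be generic and $\epsilon\ge0$.*

*(a) For $D$-smooth style laws, the following holds with probability at least $1-C_pD^4n\delta e^{R^*(\epsilon)n}$. Every encoder that satisfies (3) and has mismatch at most $\delta$ equals $\phi\circ e^c$ on both domains, for a single function $\phi$.*

*If, in addition, reconstruction is perfect and (2) holds, then*
$$I(E^c(a);E^s_A(a))+H(e^c(a)\mid E^c(a))\le\epsilon .\tag{5}$$
*If also $H(E^s_B(b))\le H(\beta)+\epsilon$, then (1) fails with probability at most $2\epsilon/\Gamma$ over $(a,b)$, where*
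$$\Gamma=\min_{t\ne t'}\big(1-\sqrt{\beta_{t'}/\beta_t}\big)^2$$
*is almost surely positive. The other direction is symmetric.*

*(b) Suppose $\epsilon\ne d(J,k)$ for all $J$ and all $k\ge2$. Let $(J,k)$ attain (4), and let $0<R<R^*(\epsilon)$. In the uniform limit, with high probability, some encoder has mismatch at most $e^{-Rn}$, satisfies (3) and its analogue for $B$, and has*
$$H(E^c(a)\mid e^c(a))=p(J)\ln k+o(1).$$
*If $J=[K]$, then $I(E^c(a);e^c(a))=o(1)$, and the encoder extends to a model with perfect reconstruction that satisfies (2) and its analogue for $B$.*

The next theorem describes the worst case above the threshold. Let $R>0$ differ from all the rates $\varrho(j,k)$ with $j\le K$. Let $\kappa(j)$ be the largest $k$ with $\varrho(j,k)>R$. For a partition $\mathcal P$ of $[K]$, put $d(\mathcal P)=\sum_{J\in\mathcal P}d(J,\kappa(|J|))$.

**Theorem 4 (Lost content).** *Let $p$ be generic. Suppose $\epsilon\ge0$ differs from $d(\mathcal P)$ for every $\mathcal P$ other than the partition into singletons. In the uniform limit, the maximum of $H(e^c(a)\mid E^c(a))$, over encoders that satisfy (3) and have mismatch at most $e^{-Rn}$, converges in probability to*
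$$\Phi(R,\epsilon)=\max\Big\{\sum_{J\in\mathcal P}p(J)H(p_J):\ d(\mathcal P)\le\epsilon\Big\}.$$

The proofs use three published facts.

- **(F1)** A full-dimensional affine image of the uniform law on a convex body has a log-concave density [14]. If laws with log-concave densities converge weakly to a nondegenerate Gaussian, their densities converge uniformly [15, Prop. 2].
- **(F2)** A hypergeometric count from a sample of size $\ell$ deviates from its mean by more than $x$ with probability at most $2e^{-2x^2/\ell}$ [16].
- **(F3)** The empirical distribution function of $\ell$ i.i.d. variables is more than $x$ from the true one, in supremum norm, with probability at most $2e^{-2\ell x^2}$ [17].

## B Proof of Thm. 2

Throughout, $\|\cdot\|$ is the $\ell_1$ norm. Constants $C$ may change from line to line, and never depend on $M,N,D$ or $\delta$.

### B.1 The probability of one match

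**Lemma 1.** *Let $\mathcal Y$ be a finite set of real vectors. Suppose the labels $y_1,\dots,y_M,y'_1,\dots,y'_N\in\mathcal Y$ have an affine hull of dimension $r\ge1$. For $D$-smooth style laws, put $X=\sum_s\alpha_sy_s-\sum_t\beta_ty'_t$.*

*There is a set of at most $r+2$ "active" styles, determined by the labels, such that*
$$\mathbb P\big(\|X\|\le\delta\mid\text{inactive weights}\big)\le CD^{r+2}\big((1+Z)\delta\big)^r,\tag{6}$$
*where $Z$ is the sum of the inactive weights and $C$ depends only on $\mathcal Y$. Consequently,*
$$\mathbb P(\|X\|\le\delta)\le C(D^4n\delta)^r.\tag{7}$$

*Proof.* Let $W$ be the span of all $y_s-y_1$ and $y'_t-y'_1$. Then $X\in y_1-y'_1+W$.

Suppose $y_1-y'_1\notin W$. Only finitely many such cosets arise from $\mathcal Y$, so $\|X\|$ is at least a positive constant depending on $\mathcal Y$. Both bounds then hold for large $C$.

Otherwise $\dim W=r$. Choose a basis of $W$ among the listed differences. Declare active the $r$ corresponding styles and the first style of each domain, and fix the inactive weights.

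As coordinates, use the $r$ basis weights and the sums $x_A,x_B$ of the active weights in each domain. This change of variables has Jacobian one, and the density is at most $D^{r+2}e^{-x_A-x_B}$.

For fixed $x_A,x_B$, both normalizing sums are fixed and are at most $Z+x_A+x_B$. Then $X$ is affine in the basis weights. Its linear part has as columns the basis vectors, up to sign, divided by the normalizing sums. Hence $\{\|X\|\le\delta\}$ has volume at most $C\delta^r(Z+x_A+x_B)^r$. Integrating over $x_A,x_B$ gives (6).

Each weight has $r$-th moment at most $Dr!$, so $\mathbb E(1+Z)^r\le CDn^r$. Since $D\ge1$, (7) follows. ∎

### B.2 Dependent matching equations

Fix $J\subseteq[K]$ and $k\ge2$. Let $z=(z_c)_{c\in J}$ be indeterminates, and let $\mathbb K=\mathbb Q(z)$. For $f:J\to[k]$, put
$$v_f(z)=\sum_{c\in J}z_c\,\mathbf e_{f(c)}\in\mathbb K^k,$$
where the $\mathbf e_u$ are the standard basis vectors. Call a family $F\subseteq[k]^J$ *connected* if the edges $\{c,f(c)\}$, for $c\in J$ and $f\in F$, connect $J\sqcup[k]$.

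A block with $k$ code values may impose fewer than $k-1$ independent equations. The next lemma shows that, in that case, some of the equations involve very few choices.

**Lemma 2.** *For every connected $F$ there is a rational matrix $\Lambda$ such that $\{\Lambda v_f:f\in F\}$ has affine dimension $r\ge1$ over $\mathbb K$, and either $r=k-1$ or this set has at most $k^r$ elements.*

*Proof.* Let $V$ be the $\mathbb K$-span of the differences $v_f-v_{f'}$, for $f,f'\in F$. It lies in the hyperplane of vectors with coordinate sum zero. If it equals that hyperplane, take $\Lambda$ to be the identity.

Otherwise let $V_0=V\cap\mathbb Q^k$, and let $\Lambda$ be a surjective rational linear map with kernel $V_0$. Put $r=\dim\Lambda V$.

First, $r\ge1$. If $r=0$, comparing coefficients of $z_c$ gives $\mathbf e_{f(c)}-\mathbf e_{f'(c)}\in V_0$ for all $c,f,f'$. By connectivity these vectors span the sum-zero hyperplane, a contradiction.

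Second, $\Lambda V$ contains no nonzero rational vector. Suppose $x\in V$ and $\Lambda x$ is rational. Choose a rational $x'$ with $\Lambda x'=\Lambda x$. Then $x-x'$ lies in the $\mathbb K$-span of $V_0$, so $x'\in V\cap\mathbb Q^k=V_0$. Hence $\Lambda x=0$.

We now prove by induction on $\ell$ that, if $F'\subseteq F$ and $\{\Lambda v_f:f\in F'\}$ has affine dimension $\ell$, then this set has at most $k^\ell$ elements. This is clear for $\ell=0$.

For $\ell\ge1$, let $W\subseteq\Lambda V$ be the span of its differences. Choose $f,f'\in F'$ and $c$ such that
$$\frac{\partial}{\partial z_c}\Lambda(v_f-v_{f'})=\Lambda(\mathbf e_{f(c)}-\mathbf e_{f'(c)})\ne0 .$$
This vector is rational, so it is not in $W$. Thus $W$ is not closed under $\partial/\partial z_c$.

Split $F'$ into at most $k$ classes according to the value at $c$. Within one class, the differences do not involve $z_c$. Their $\mathbb K$-span is therefore closed under $\partial/\partial z_c$, and so is a proper subspace of $W$. By induction, each class contributes at most $k^{\ell-1}$ elements. Taking $F'=F$ finishes the proof. ∎

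We can now define genericity. For each $J$, each $2\le k\le K$ and each connected $F$, fix $\Lambda$ as in Lem. 2. Also fix a nonzero $r\times r$ minor of the matrix of differences $\Lambda(v_f-v_{f'})$.

The law $p$ is *generic* if none of these minors vanishes at $p$, and distinct subsets of $[K]$ have distinct masses. This excludes the zeros of finitely many nonzero homogeneous polynomials, a closed null subset of the simplex. For generic $p$, the real set
$$\mathcal Y_F=\{\Lambda v_f(p):f\in F\}$$
has affine dimension exactly $r$.

### B.3 Proof of part (a)

Suppose an encoder with mismatch at most $\delta$ has a block $(J,k)$ of rate at most $R_0$. Then $k\ge2$. If $k>K$, merge code values of the block until $K$ remain. The block stays connected, the mismatch does not grow, and the new rate is at most $R_K\le R_0$. We may therefore assume $k\le K$.

Name the code values of the block $1,\dots,k$. Each style $s$ of $A$ defines a map $f_s:J\to[k]$, and each style $t$ of $B$ defines a map $h_t:J\to[k]$. Together they form a connected family $F$.

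Contents outside $J$ do not use these code values. Their probabilities in the two domains are thus $\sum_s\alpha_sv_{f_s}(p)$ and $\sum_t\beta_tv_{h_t}(p)$. Applying $\Lambda$ gives
$$\Big\|\sum_s\alpha_s\Lambda v_{f_s}(p)-\sum_t\beta_t\Lambda v_{h_t}(p)\Big\|\le C\delta.\tag{8}$$

The labels in (8) exhaust $\mathcal Y_F$, so their affine dimension is $r$. We claim that $|\mathcal Y_F|\le e^{R_0r}$. If $r=k-1$, then $|\mathcal Y_F|\le k^{|J|}=e^{\varrho(|J|,k)r}$. Otherwise Lem. 2 gives $|\mathcal Y_F|\le K^r\le e^{R_Kr}$.

For each such $F$ there are at most $e^{R_0rn}$ label sequences. By (7), the probability that one which exhausts $\mathcal Y_F$ satisfies (8) is at most $Cx^r$, where $x=D^4n\delta e^{R_0n}$. The number of triples $(J,k,F)$ depends only on $K$. If $x\le1$, the total is at most $C_px$. If $x>1$, the claim is trivial on taking $C_p\ge1$. ∎

### B.4 Entropy of projections

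We turn to (b). If all $k_i=1$, let $E^c$ output the block index, and let the separate encoders output a nonzero label that identifies the image. Assume from now on that some $k_i\ge2$, and put $R_1=\min_i\varrho(|J_i|,k_i)>R$.

Take disjoint code sets $\mathcal U_i$ of sizes $k_i$. Let $\mathcal F$ consist of all maps on $[K]$ that send each $J_i$ into $\mathcal U_i$. For $f\in\mathcal F$, let $y_f$ be $\sum_cp_c\mathbf e_{f(c)}$ minus its average over $\mathcal F$.

These vectors lie in the space $\mathcal H$ of real vectors that sum to zero on each $\mathcal U_i$. Its dimension is $r=\sum_i(k_i-1)$. Changing one value of $f$ changes $y_f$ by $p_c(\mathbf e_u-\mathbf e_{u'})$, so the $y_f$ affinely span $\mathcal H$.

For a subspace $W\subseteq\mathcal H$, let $\Pi_W$ be the orthogonal projection. Let $h(W)=H(\Pi_Wy_f)$, with $f$ uniform on $\mathcal F$.

**Lemma 3.** *For every subspace $W\subseteq\mathcal H$, we have $h(W)\ge R_1\dim W$.*

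*Proof.* First consider one block $(J,k)$ with $k\ge2$. The projections onto $W$ and $W'$ together determine the projection onto $W+W'$, and each determines the projection onto $W\cap W'$. Hence
$$h(W+W')+h(W\cap W')\le h(W)+h(W').$$

Let $\mu$ be the minimum of $h(W)/\dim W$ over $W\ne0$. It is attained because $h$ takes finitely many values. If $W$ and $W'$ attain it, the inequality gives $h(W+W')\le\mu\dim(W+W')$. There is therefore a unique largest minimizer.

Permutations of the code values act orthogonally and preserve the law of $y_f$, so they preserve this minimizer. Their action on the sum-zero space is irreducible, so the minimizer is the whole space. Distinct subsets have distinct masses, so $y_f$ determines $f$. Thus $\mu=|J|\ln k/(k-1)$.

For several blocks, write $\mathcal H=\mathcal H_1\oplus\mathcal H'$, where $\mathcal H_1$ belongs to the first block. The corresponding parts $y^1,y'$ of $y_f$ are independent. Put $W'=W\cap\mathcal H'$ and $W_1=\Pi_{\mathcal H_1}W$. Their dimensions add up to $\dim W$, and
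$$h(W)=I(\Pi_Wy_f;y')+H(\Pi_Wy_f\mid y')\ge H(\Pi_{W'}y')+H(\Pi_{W_1}y^1).$$
Induction on the number of blocks finishes the proof. ∎

### B.5 Proof of part (b)

Put
$$\delta=e^{-Rn},\qquad\sigma^2=\frac1M+\frac1N,\qquad\eta=\Big(\frac{\ln n}{\min(M,N)}\Big)^{1/4}.$$
Then $\eta\to0$, $\delta/\sigma\to0$ and $\eta^2\min(M,N)/\ln n\to\infty$.

Fix multiplicities for the elements of $\mathcal F$ that sum to $M$, each within one of $M/|\mathcal F|$. Do the same for $N$. An *arrangement* assigns maps $f_s,h_t\in\mathcal F$ to the styles with these multiplicities. It defines the encoder
$$E^c(g(c,s,0))=f_s(c),\qquad E^c(g(c,0,t))=h_t(c).$$
For large $n$ every element of $\mathcal F$ occurs, so the blocks are the required ones. The difference of the two code laws is
$$X=\sum_s\alpha_sy_{f_s}-\sum_t\beta_ty_{h_t}.$$

Call the arrangement *matched* if $\|X\|\le2\delta$. By exchangeability, all arrangements have the same probability $\pi$ of being matched. Let $Y$ be the number of matched arrangements.

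**Step 1: typical pairs.** Call a pair of arrangements *typical* if, in each domain, every element of $\mathcal F^2$ has frequency within $\eta$ of $|\mathcal F|^{-2}$. By (F2), the fraction of atypical pairs is $n^{-\omega(1)}$.

Take any sequence of typical pairs, with difference vectors $X,X'$. Put $\hat y_s=(y_{f_s},y_{f'_s})$. Let $\Sigma$ be the covariance of $y_f$, which is nondegenerate on $\mathcal H$. Then
$$\sum_s\hat y_s=O(1),\qquad \frac1M\sum_s\hat y_s\hat y_s^{\top}\to\Sigma\oplus\Sigma .$$
Write $\alpha_s=w_s/\sum_{s'}w_{s'}$ with standard exponential weights. Lindeberg's central limit theorem and the law of large numbers give
$$\sqrt M\sum_s\alpha_s\hat y_s=\frac{M^{-1/2}\sum_s(w_s-1)\hat y_s+o(1)}{M^{-1}\sum_sw_s}\ \Rightarrow\ \mathcal N(0,\Sigma\oplus\Sigma).$$
The same holds independently in $B$. Hence $(X,X')/\sigma$ has the same limit.

For large $n$, all of $\mathcal F^2$ occurs in $A$. So $(X,X')$ is a full-dimensional linear image of $(\alpha,\beta)$ in $\mathcal H^2$, and (F1) applies to it and to $X$. Let $\gamma$ be the density of $\mathcal N(0,\Sigma)$ at zero. Then
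$$\pi=(1+o(1))\,\gamma\,\sigma^{-r}\operatorname{vol}\{x\in\mathcal H:\|x\|\le2\delta\}\ \ge\ \delta^r/C,\tag{9}$$
and both arrangements are matched with probability $(1+o(1))\pi^2$. The sequence of pairs was arbitrary, so this estimate is uniform over typical pairs.

**Step 2: the other pairs.** For any pair, let $\mathcal A\subseteq\mathcal H^2$ be the affine hull of its $n$ joint labels, and let $i$ be its codimension. The number of possible $\mathcal A$ is bounded independently of $n$. The first components span $\mathcal H$ affinely, so $i\le r$.

By (7) and (9), both arrangements are matched with probability at most
$$C(n\delta)^{2r-i}\le n^C\delta^{-i}\pi^2.$$
Atypical pairs with $i=0$ therefore contribute $o((\mathbb EY)^2)$ to $\mathbb EY^2$.

Suppose $i\ge1$. On the normal space of $\mathcal A$, the map $(x,x')\mapsto x'$ is injective, again because the first components span $\mathcal H$ affinely. Its image $W$ has dimension $i$. Given $\mathcal A$ and the first arrangement, the equations of $\mathcal A$ determine the $\Pi_W$-projection of every label of the second arrangement.

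For a uniformly chosen arrangement, this projected sequence is uniform over its rearrangements within each domain. Its symbol counts are within $O(1)$ of $M$, respectively $N$, times the law of $\Pi_Wy_f$. By Stirling's formula, there are at least $n^{-C}e^{nh(W)}$ such rearrangements.

By Lem. 3, the fraction of pairs with codimension $i$ is thus at most $n^Ce^{-iR_1n}$. Their contribution to $\mathbb EY^2/(\mathbb EY)^2$ is at most
$$n^Ce^{-iR_1n}\delta^{-i}=n^Ce^{-i(R_1-R)n}\to0 .$$
Altogether $\mathbb EY^2=(1+o(1))(\mathbb EY)^2$. By Chebyshev's inequality, $Y\ge\mathbb EY/2$ with high probability.

**Step 3: equidistribution.** Call an arrangement *regular* if the following holds in each domain and for each $f\in\mathcal F$: the weights of the styles assigned $f$ have an empirical distribution function within $2\eta$ of the exponential one.

Removing $r+2$ styles changes these functions by $o(\eta)$. So irregularity implies a deviation larger than $\eta$ among the inactive weights of Lem. 1. By (F3), such a deviation has probability $n^{-\omega(1)}$.

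By (6) and the Cauchy–Schwarz inequality, a fixed arrangement is both matched and irregular with probability at most
$$C\delta^r\big(\mathbb E(1+Z)^{2r}\big)^{1/2}n^{-\omega(1)}=o(\pi).$$
Markov's inequality and Step 2 show that a regular matched arrangement exists with high probability.

Also with high probability, the average squared weight in each domain is at most $3$. This gives uniform integrability, so in a regular arrangement the styles assigned any given $f$ have average weight $1+o(1)$. Their total mass is therefore $1/|\mathcal F|+o(1)$. Given a content in $J_i$, the code is consequently within $o(1)$ of uniform on $\mathcal U_i$.

**Step 4: the separate encoders when $m=1$.** Write $k=k_1$ and fix $\zeta\in(0,1)$. Put style $s$ in bin $\lambda(s)=\lfloor\zeta^{-1}\ln w_s\rfloor$, and let $m_\lambda$ be the size of bin $\lambda$. Masses within a bin differ by a factor of at most $e^\zeta$. For $s\sim\alpha$, this gives
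$$H(\alpha)\ge H(\lambda(s))+\mathbb E\ln m_{\lambda(s)}-\zeta .$$

Number, starting from one, the images that have a given content, bin and common code. Let $E^s_A$ output the content, the bin and this number. Reconstruction is then perfect.

The number never exceeds $m_\lambda$. With high probability, a fixed finite set of bins carries mass at least $1-\zeta$. In these bins, regularity bounds the number by $e^\zeta m_\lambda/k$ for large $n$. Hence
$$
\begin{aligned}
H(E^s_A(a))&\le H(p)+H(\lambda(s))+\mathbb E\ln m_{\lambda(s)}-(1-\zeta)\ln k+\zeta\\
&\le H(\alpha)+d([K],k)+\zeta(2+\ln k).
\end{aligned}
$$
Let $\zeta$ tend to zero sufficiently slowly, and treat $B$ in the same way. ∎

## C Proof of Thms. 3 and 4

Let an encoder have blocks $(J_i,k_i)$. The block index is a function of the content and also of the code. Conditioning both entropies on it gives
$$H(p)-H(E^c(a))\ \ge\ \sum_id(J_i,k_i).\tag{10}$$
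For the encoders of Thm. 2(b), equality holds up to $o(1)$, in both domains.

*Proof of Thm. 3(a).* By (3) and (10), the deficits sum to at most $\epsilon$. Blocks with $k=1$ have nonnegative deficit. Since $\epsilon\ge0$, if there are blocks with $k\ge2$, one of them has deficit at most $\epsilon$. Its rate is at most $R^*(\epsilon)$, which Thm. 2(a) excludes. Thus $E^c=\phi\circ e^c$ on both domains.

Under perfect reconstruction, $H(E^c(a),E^s_A(a))=H(p)+H(\alpha)$. Also $H(e^c(a)\mid E^c(a))=H(p)-H(E^c(a))$. So the left side of (5) equals $H(E^s_A(a))-H(\alpha)$, which is at most $\epsilon$.

For translation, put $\psi_c(t)=E^s_B(g(c,0,t))$. Each $\psi_c$ is injective, because reconstruction is perfect and $E^c$ does not depend on $t$. Therefore
$$I(E^s_B(b);e^c(b))=H(E^s_B(b))-H(\beta)\le\epsilon .$$

Let $Q_c$ be the law of $\psi_c(t)$, and let $Q=\sum_cp_cQ_c$. We use the inequality $\|\sqrt{Q_c}-\sqrt Q\|_2^2\le\mathrm{KL}(Q_c\|Q)$. For independent $c,c'\sim p$, the variance identity gives
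$$\mathbb E\|\sqrt{Q_c}-\sqrt{Q_{c'}}\|_2^2\le2\,\mathbb E\|\sqrt{Q_c}-\sqrt Q\|_2^2\le2\epsilon .$$

Suppose $\psi_c(t)\ne\psi_{c'}(t)$. The value $\psi_c(t)$ has mass $\beta_t$ under $Q_c$. Under $Q_{c'}$ it has mass $0$ or $\beta_{t'}$ for some $t'\ne t$. Since $\Gamma\le1$, it contributes at least $\Gamma\beta_t$ to the squared distance. Different $t$ give different values, so
$$\mathbb P\big(\psi_c(t)\ne\psi_{c'}(t)\big)\le2\epsilon/\Gamma .$$

Now let $b=g(c,0,t)$, and let $a$ have content $c'$. Outside this event, the translation is $G(\phi(c'),0,\psi_{c'}(t))=g(c',0,t)$, which is (1). ∎

*Proof of Thm. 3(b).* Apply Thm. 2(b) to the block $(J,k)$ together with the blocks $(\{c\},1)$ for $c\notin J$. In both domains, the code has entropy $H(p)-d(J,k)+o(1)$. Since $d(J,k)<\epsilon$, both conditional budgets hold for large $n$.

The conditional laws in Thm. 2(b) give the stated conditional entropy and, for $J=[K]$, the stated mutual information. For $J=[K]$, the last assertion of Thm. 2(b) gives (2) in both domains. ∎

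*Proof of Thm. 4.* We start with the upper bound. If $R<R_K$, then $\kappa(K)\ge K$. The one-block partition is feasible, so $\Phi=H(p)$ and there is nothing to prove.

If $R>R_K$, let $R_0$ be the largest rate below $R$. Then $R_0\ge R_K$. By Thm. 2(a), with high probability every block $(J,k)$ of every encoder under consideration has $k\le\kappa(|J|)$. By (3) and (10), the encoder's partition $\mathcal P$ satisfies $d(\mathcal P)\le\epsilon$. The code determines the block, so
$$H(e^c(a)\mid E^c(a))\le\sum_{J\in\mathcal P}p(J)H(p_J)\le\Phi(R,\epsilon).$$

For the lower bound, take a partition $\mathcal P$ that attains $\Phi$. If it consists of singletons, the true encoder attains $\Phi=0$. Otherwise $d(\mathcal P)<\epsilon$. Apply Thm. 2(b) with $\kappa(|J|)$ code values for each $J\in\mathcal P$. The resulting encoder satisfies (3) for large $n$. Given any code value in the block of $J$, the law of the content tends to $p_J$. Hence $H(e^c(a)\mid E^c(a))\to\Phi(R,\epsilon)$. ∎
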